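# Optimal Johnson–Lindenstrauss Transforms for Non-Euclidean Inner Products and Byzantine-Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-based defenses against Byzantine workers score each message by an inner product. The Johnson–Lindenstrauss (JL) lemma compresses such scores in Euclidean geometry. We determine what replaces it in other norms. For $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, an explicit nonlinear transform preserves inner products with dual vectors in dimension $\Theta_p(\varepsilon^{-r}\log(1/\delta))$, where $r=\max\{p,p/(p-1)\}$. This dimension is optimal and does not depend on the ambient one. For Schatten norms, the same expression is the optimal number of bits among all interactive protocols. For an arbitrary norm applied layer by layer to sufficiently many layers, we identify the optimal mean-square distortion, within a factor of four, with Pisier's curvature modulus. We apply the transforms to learn norm-bounded linear models with dimension-free messages and any number of Byzantine workers.

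## 1 Introduction

In Byzantine-robust learning, a server communicates with $M$ workers in order to minimize

$$f=\frac1G\sum_{i\in\mathcal G}f_i ,\tag{1}$$

where $\mathcal G$ is an unknown set of $G\ge1$ honest workers and $f_i$ is the risk of worker $i$. When the other workers form a majority, a standard defense weights each message by its alignment with a gradient computed on trusted data [2, 3].

Shestakov, Aletov and Beznosikov [1] proposed compressing these messages with JL transforms [4], since alignment is an inner product and JL transforms preserve inner products. Their theorem does not yet turn this property into a saving. Its stepsize scales as $k/n$ for $k$ transmitted coordinates out of $n$, so its bound on total traffic still grows with $n$. Its residual error is also of the order obtained by minimizing the trusted loss alone.

Moreover, an alignment score pairs a model or a step $x$ with a gradient $y$. Its natural scale is $\|x\|\,\|y\|_*$, where $\|\cdot\|$ is the norm of the problem and $\|\cdot\|_*$ is its dual. This norm is often not Euclidean, particularly for matrix layers [5]. The classical JL error can then exceed the natural scale by a power of the dimension. We therefore ask how far inner products can be compressed in a given norm, and whether a JL transform is the best way to do it.

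The Euclidean answer is known both in coordinates [11, 12, 13] and in bits [14, 15]. For $\ell_p^n$, Andoni, Błasiok and Filtser [7] gave a one-way protocol with $O(\varepsilon^{-\max\{2,p\}}\log(n/\varepsilon))$ bits and a one-way lower bound $\Omega(\varepsilon^{-\max\{2,p\}})$. They also gave a two-way protocol with $O(\varepsilon^{-2}\log n)$ bits. Acharya et al. [6] used JL transforms and coordinate sampling to learn linear models with communication polylogarithmic in $n$. For Schatten norms, embedding the vector-in-subspace problem in dimension about $\varepsilon^{-r}$ gives a lower bound $\Omega(\varepsilon^{-r/3})$ [8]. That reduction cannot give more than $\varepsilon^{-r/2}$ [9].

The closest work is by Pisier [10, Theorem 9.2]. He proved that the duality pairing of a Banach space can be approximated by a Hilbert inner product of nonlinear images exactly when the space is *uniformly curved*. Together with the JL lemma, this implies that dimension-free transforms exist for such spaces, and our general upper bound is a quantitative form of his argument. To our knowledge, the explicit sketches and the matching lower bounds below are new.

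**Our contributions.** We

- Find the optimal JL dimension for inner products in all $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, and attain it with an explicit transform (Theorem 1(i), (ii));
- Prove that, for Schatten norms, no interactive protocol improves on the one-bit version of this transform, which determines their randomized communication complexity (Theorem 1(iii));
- Give one formula for the optimal mean-square distortion of every per-layer norm (Theorem 2), and show that linear transforms suffice only in Euclidean geometry (Proposition 1);
- Obtain a one-round learning method with dimension-free messages that tolerates any number of Byzantine workers and, for $p>2$, provably improves on the trusted data alone (Theorem 3 and Proposition 2).

## 2 Proposed Algorithm

### 2.1 Notation

Let $X=(\mathbb R^n,\|\cdot\|)$ be a normed space with dual norm $\|\cdot\|_*$. We write $S_p^d$ for the $d\times d$ matrices normed by the $\ell_p$ norm of their singular values, with $\langle x,y\rangle=\operatorname{tr}(x^\top y)$. The conjugate exponent is $p'=p/(p-1)$. The space $X_W$ consists of $W$ layers $x_w\in X$, with norm $(\sum_w\|x_w\|^2)^{1/2}$.

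For a random variable, $\|Z\|_{L_s}=(\mathbb E|Z|^s)^{1/s}$. Logarithms are natural, all maps are measurable, and $c,C>0$ denote universal constants. Throughout, $0<\delta\le1/200$. Shared randomness is not counted as communication.

### 2.2 Dual JL Transforms

**Definition 1 (Dual JL transform).** A $k$-dimensional transform for $X$ is a random pair of maps $\Phi,\Psi:\mathbb R^n\to\mathbb R^k$. It has *distortion* $\varepsilon$ if, for all $x,y$,

$$\mathbb P\big[\,|\langle\Phi(x),\Psi(y)\rangle-\langle x,y\rangle|\le\varepsilon\|x\|\|y\|_*\,\big]\ge1-\delta .$$

It has *mean-square distortion* $\varepsilon$ if the $L_2$ norm of this error is at most $\varepsilon\|x\|\|y\|_*$ for all $x,y$.

**Definition 2 (Protocol).** Two parties hold $x$ and $y$, with $\|x\|\le1$ and $\|y\|_*\le1$. In a $k$-bit protocol they use shared randomness and exchange at most $k$ bits in any number of rounds. The protocol has *error* $\varepsilon$ if, on every input, a designated party outputs $\langle x,y\rangle$ to within $\varepsilon$ with probability at least $1-\delta$.

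**Theorem 1.** *Let $1<p<\infty$, $r=\max\{p,p'\}$ and $k\ge\log(2/\delta)$. Set*

$$\varepsilon_*=\Big(\frac{\log(2/\delta)}{k}\Big)^{1/r}.$$

*(i) For all $n$ and $d$, the spaces $\ell_p^n$ and $S_p^d$ have an explicit $k$-dimensional transform with distortion $C\varepsilon_*$. They also have a protocol with a single $k$-bit message and error $C\varepsilon_*$.*

*(ii) If $n,d\ge k/\delta$, every $k$-dimensional transform for $\ell_p^n$ or $S_p^d$ has distortion at least $\varepsilon_*/15$.*

*(iii) If $d\ge C(k/\delta)^{11}$, every $k$-bit protocol for $S_p^d$ has error at least $c\,\varepsilon_*$.*

The constants do not depend on $p$. By a union bound, all inner products between $N\geq2$ unit vectors and $N$ dual unit vectors can be preserved to within $\varepsilon$ in dimension $(C/\varepsilon)^r\log N$.

For a general norm, the answer is expressed through the following modulus.

**Definition 3 (Curvature modulus [10]).** For $0<\eta\le1$, let

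$$\Delta_X(\eta)=\sup\sum_{i,j}Q_{ij}\langle x_i,y_j\rangle .$$

The supremum is over finite families with $\sum_i\|x_i\|^2\le1$ and $\sum_j\|y_j\|_*^2\le1$, and over real matrices $Q$ with $\|Q\|_{\rm op}\le\eta$ and $\|(|Q_{ij}|)\|_{\rm op}\le1$.

One-element families show that $\Delta_X(\eta)\ge\eta$, and equality holds in Euclidean space. Cauchy–Schwarz over the layers gives $\Delta_{X_W}=\Delta_X$.

**Theorem 2.** *Let $X$ be any normed space, $k\ge1$ and $W\ge4k$. Let $\varepsilon_k$ be the infimum of the mean-square distortions of $k$-dimensional transforms for $X_W$. Then*

$$\tfrac14\,\Delta_X(k^{-1/2})\ \le\ \varepsilon_k\ \le\ 4\,\Delta_X(k^{-1/2}).$$

*The upper bound holds for every $W\ge1$. For $k\ge\log(2/\delta)$, there is also a transform with distortion $C\Delta_X\big(\sqrt{\log(2/\delta)/k}\big)$.*

Some condition on $W$ is needed for the lower bound, because the identity has no error once $k\ge nW$. Theorem 1(iii) is proved in Appendix C. The rest of Theorems 1 and 2 is proved in Appendix B.

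All our transforms apply a nonlinear map followed by a Gaussian projection.

**Definition 4 (Feature map).** A $(\beta,R)$-feature map is a random pair of maps $\phi_t,\psi_t$ from the unit spheres of $X$ and $X^*$ to the unit sphere of a Euclidean space, such that for all unit $x,y$,

$$\big|\langle x,y\rangle-R\,\mathbb E_t\langle\phi_t(x),\psi_t(y)\rangle\big|\le\beta .$$

Draw independent indices $t_1,\dots,t_k$ and independent standard Gaussian vectors $g_1,\dots,g_k$. Set $\Phi(0)=\Psi(0)=0$, and otherwise

$$\Phi(x)_j=\sqrt{\tfrac Rk}\,\|x\|\,\Big\langle g_j,\phi_{t_j}\big(\tfrac{x}{\|x\|}\big)\Big\rangle,\qquad \Psi(y)_j=\sqrt{\tfrac Rk}\,\|y\|_*\Big\langle g_j,\psi_{t_j}\big(\tfrac{y}{\|y\|_*}\big)\Big\rangle .\tag{2}$$

For $\|x\|\le1$, define $\operatorname{Enc}(x)\in\{\pm1\}^k$ by taking the signs of $\Phi(x)$ and flipping each independently with probability $(1-\|x\|)/2$. As in Euclidean one-bit sketches [16], the decoder is

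$$\operatorname{Dec}(\sigma,y)=\sqrt{\pi R/(2k)}\,\langle\sigma,\Psi(y)\rangle .$$

**Lemma 1 (From features to sketches).** *The transform (2) has mean-square distortion at most $(\beta^2+3R^2/k)^{1/2}$. For $2\le s\le k$, both $\langle\Phi(x),\Psi(y)\rangle$ and $\operatorname{Dec}(\operatorname{Enc}(x),y)$ are within $\beta+CR\sqrt{s/k}$ of $\langle x,y\rangle$ in $L_s$, for all $x,y$ in the unit balls.*

**Lemma 2 (General feature map, after [10]).** *For every $X$ and $0<\eta\le1$, there is a $(\beta,R)$-feature map with $\beta+\eta R\le\frac94\Delta_X(\eta)$.*

### 2.3 Dual-BANT

Consider (1) with

$$f_i(h)=\mathbb E_{(a,\xi)\sim\mathcal D_i}\,\ell(h(a),\xi),$$

where $\|a\|_*\le1$ and $\ell(\cdot,\xi)$ is convex and 1-Lipschitz. We identify a model $x$ with the predictor $a\mapsto\langle x,a\rangle$. Each honest worker holds a locally trained model $x_i$ with $\|x_i\|\le1$, fixed before the sketch is drawn. Byzantine messages may depend on the sketch and on everything the honest workers hold or send.

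**Assumption 1 (Trusted sample).** The server holds $T$ independent samples $(a_t,\xi_t)$ from $\frac1G\sum_{i\in\mathcal G}\mathcal D_i$. They are independent of the sketch and of all messages.

As in [3], the trust weights are fitted on the trusted data by mirror descent. Here this is done entirely on the sketches.

> **Algorithm 1: Dual-BANT**
>
> **Parameters:** $\omega_i^1=1/M$, stepsize $\gamma=\sqrt{2\log(M)/T}$.
>
> 1. The server shares the sketch. Worker $i$ sends $\sigma_i\in\{\pm1\}^k$, with $\sigma_i=\operatorname{Enc}(x_i)$ if it is honest.
> 2. Let $h_i(a)$ be $\operatorname{Dec}(\sigma_i,a)$ clipped to $[-1,1]$.
> 3. For $t=1,\dots,T$, with $\ell'$ a subgradient in the first argument, set
> $$h^t=\sum_i\omega_i^th_i,\qquad \theta_i^t=-\ell'(h^t(a_t),\xi_t)\,h_i(a_t),\qquad \omega_i^{t+1}\propto\omega_i^te^{\gamma\theta_i^t}.$$
> 4. Return $\hat h=\frac1T\sum_th^t$.

The trust score $\theta_i^t$ is the sketched alignment between the model of worker $i$ and a trusted descent direction. The output predicts through $\Psi(a)$, so no $n$-dimensional model is reconstructed.

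**Theorem 3.** *Suppose that Assumption 1 holds and $k\ge s:=\log(2M/\delta)$. Use the feature map of Lemma 2 with $\eta=\sqrt{s/k}$. Then, with probability at least $1-\delta$,*

$$f(\hat h)\le\min_{x\in\operatorname{conv}\{x_i:\,i\in\mathcal G\}}f(x)+C\,\Delta_X\Big(\sqrt{\frac sk}\Big)+8\sqrt{\frac sT}.$$

*With the explicit feature maps of Section 3, the middle term is replaced by $C(s/k)^{1/r}$.*

Appendix D contains the proof. For the norms of Section 3, the bound involves neither the dimension nor the fraction of honest workers. No similarity between the $\mathcal D_i$ is assumed.

## 3 Explicit Implementation

### 3.1 Per-layer Norms

Let $x=(x_1,\dots,x_W)$ consist of matrices of arbitrary shapes, and let

$$\|x\|=\Big(\sum_{w=1}^W\|x_w\|_{S_{p_w}}^{p_0}\Big)^{1/p_0},\qquad r=\max_{0\le w\le W}\max\{p_w,p_w'\}<\infty .\tag{3}$$

One layer gives a Schatten norm, and $1\times1$ layers give $\ell_p$. If $r=2$, the identity is a $(0,1)$-feature map. Otherwise, put $\nu=2/r$ and define, for complex $z$,

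$$\alpha_w(z)=\frac12+\frac{z}{1-\nu}\Big(\frac1{p_w}-\frac12\Big),\qquad 0\le w\le W.$$

For unit $x$ and $y$, take compact singular value decompositions

$$x_w=\lambda_wU_w\Sigma_wV_w^\top,\qquad y_w=\tilde\lambda_w\tilde U_w\tilde\Sigma_w\tilde V_w^\top,$$

normalized so that $\operatorname{tr}\Sigma_w^{p_w}=\operatorname{tr}\tilde\Sigma_w^{p_w'}=1$. Zero layers are mapped to zero. For the others, set

$$x_w(z)=\lambda_w^{p_0\alpha_0(z)}\,U_w\Sigma_w^{p_w\alpha_w(z)}V_w^\top,\qquad y_w(z)=\tilde\lambda_w^{p_0'(1-\alpha_0(z))}\,\tilde U_w\tilde\Sigma_w^{p_w'(1-\alpha_w(z))}\tilde V_w^\top .$$

Draw $t\in\mathbb R$ from the probability density $\dfrac{\sin\pi\nu}{2\nu(\cosh\pi t+\cos\pi\nu)}$, and let

$$\phi_t(x)=\big(\operatorname{Re}x(it),\ \operatorname{Im}x(it)\big),\qquad \psi_t(y)=\big(\operatorname{Re}[\eta^{it}y(it)],\ -\operatorname{Im}[\eta^{it}y(it)]\big).\tag{4}$$

**Lemma 3 (Explicit feature map).** *For $0<\eta\le1$, the pair (4) is a $(\beta,R)$-feature map for the norm (3), with $\beta=(1-\nu)\eta^\nu$ and $R=\nu\eta^{\nu-1}$. In particular, $\beta+\eta R=\eta^{2/r}$.*

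Thus Theorem 1(i) holds for every norm of the form (3), with no dependence on the number of layers.

### 3.2 Matrices and Vectors

For a single unit matrix $x=U\Sigma V^\top$, the feature is $U\Sigma^{\frac p2(1\pm it)}V^\top$, with the plus sign when $p<2$. This is the Mazur map with a random imaginary part added to its exponent. Computing the sketch takes one singular value decomposition and $O(d^3)$ operations per output coordinate. For vectors it takes $O(n)$ operations per coordinate, as a dense JL matrix does.

The analytic family above is the one from the Riesz–Thorin theorem. Complex interpolation was previously used algorithmically for nearest-neighbor search [17].

## 4 Comparison of Compressors

### 4.1 Linear Sketches

The Gaussian, sparse, per-layer and Kronecker sketches of [1] are linear, as is Rand-$k$. No linear sketch can replace (2). Let $C_2(X)$ be the Gaussian cotype 2 constant, that is, the least $\kappa$ such that $\sum_i\|x_i\|^2\le\kappa^2\,\mathbb E\|\sum_ig_ix_i\|^2$ for all finite families, with independent standard Gaussians $g_i$.

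**Proposition 1.** *If a $k$-dimensional transform has distortion $1/2$ and $\Phi$ is linear, then $C_2(X)\le36\sqrt k$. If $\Psi$ is linear, then $C_2(X^*)\le36\sqrt k$.*

For $\ell_p^n$, applying this to the standard basis shows that a linear pair needs $k\ge c\,n^{1-2/r}/r$. In general, the Banach–Mazur distance $d_X$ from $X$ to Euclidean space satisfies $d_X\le C\,C_2(X)\,C_2(X^*)\log(1+d_X)$ [19, Chapter 4]. A linear pair therefore forces $d_X\le Ck\log(2k)$.

Hence linear dimension-free transforms exist only for norms that are Euclidean up to a constant. This differs from the linear JL lemma for distances, which also holds in some non-Hilbertian spaces [20]. A related cotype obstruction for distance sketches appears in [18].

### 4.2 Interactive Protocols

For $\ell_p^n$, a protocol with $O(\varepsilon^{-2}\log n)$ bits exists for every $p$ at constant failure probability [7]. Theorem 1(iii) rules out a matrix analogue, already in dimension polynomial in $1/\varepsilon$.

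In the hard instance, $y$ is a sum of many random rank-one matrices, and $x$ shares a fraction of order $1/K$ of them. The relevant maximal correlation is $K^{-1/2}$. This alone does not force many bits, since the parties might name a common summand. We show that rotational invariance hides every individual summand from the protocol. We then prove that a protocol with this property needs $\Omega(K\log(1/\delta))$ bits to detect the correlation.

### 4.3 Training on the Trusted Set Alone

**Proposition 2.** *Let $p\ge2$ and $X=\ell_p^n$, with $n\ge4(k+T)>0$. Consider any method that uses $T$ trusted samples and receives $k$ bits in total from the honest workers, over any number of rounds. There is an instance in which every honest worker knows a minimizer of $f$, and yet*

$$\mathbb Ef(\hat h)-\min_{\|x\|\le1}f(x)\ge\tfrac15(k+T)^{-1/p}.$$

For $p>2$, the server alone thus needs $\Omega_p(\varepsilon^{-p})$ samples. If some honest worker holds an $\varepsilon$-optimal model, Algorithm 1 needs only $O(\varepsilon^{-2}\log(M/\delta))$. With a trusted set of this size, a single honest worker and small $\varepsilon$, its message length is optimal up to the factor $\log(M/\delta)$. Diagonal matrices give the same conclusions for $S_p^d$.

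## 5 Conclusion

We determined the optimal JL dimension for inner products in $\ell_p$ and Schatten norms. For Schatten norms, a single sketch is as good as any interactive protocol. For general per-layer norms, the optimal mean-square distortion is Pisier's curvature modulus at $k^{-1/2}$, up to a factor of four.

These results give a setting in which the geometric principle proposed in [1] yields dimension-free Byzantine-robust learning. The application covers norm-bounded linear prediction with an unbiased trusted sample. It does not cover the general nonconvex objectives of [1]. We also leave open the sharp dependence on $\delta$ for arbitrary norms, and the smallest matrix size for which Theorem 1(iii) holds.

## References

[1] A. Shestakov, V. Aletov, A. Beznosikov. On Johnson-Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.

[2] X. Cao, M. Fang, J. Liu, N. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.

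[3] G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614, 2025.

[4] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.

[5] G. Malinovsky, Y. Demidovich, P. Richtárik. Byzantine-robust Muon: resilient momentum orthogonalization for distributed learning. arXiv:2611.13137, 2026.

[6] J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.

[7] A. Andoni, J. Błasiok, A. Filtser. Communication complexity of inner product in symmetric normed spaces. ITCS, 2023.

[8] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[9] R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.

[10] G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. Mem. AMS, 2010. arXiv:0802.0476.

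[11] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.

[12] K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. FOCS, 2017.

[13] T. S. Jayram, D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. ACM Trans. Algorithms, 2013.

[14] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.

[15] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[16] A. Zandieh, M. Daliri, I. Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. 2024.

[17] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten. Hölder homeomorphisms and approximate nearest neighbors. FOCS, 2018.

[18] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC, 2015.

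[19] G. Pisier. *Factorization of Linear Operators and Geometry of Banach Spaces.* AMS, 1986.

[20] W. Johnson, A. Naor. The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite. Discrete Comput. Geom., 2010.

[21] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[22] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

[23] S. Janson. *Gaussian Hilbert Spaces.* Cambridge, 1997.

[24] J. Bergh, J. Löfström. *Interpolation Spaces.* Springer, 1976.

[25] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge, 2006.

[26] T. Lee, A. Shraibman. An approximation algorithm for approximation rank. CCC, 2009.

[27] A. Dembo, A. Kagan, L. Shepp. Remarks on the maximum correlation coefficient. Bernoulli, 2001.

## Appendix A. Technical Statements

We use the following standard facts.

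**Fact 1 (Bernstein's inequality [21]).** Let $Z_1,\dots,Z_k$ be i.i.d., with $\|Z_1\|_{L_s}\le2s$ for all $s\ge2$. Then $\|\frac1k\sum_jZ_j-\mathbb EZ_1\|_{L_s}\le C\sqrt{s/k}$ for $2\le s\le k$.

**Fact 2 (Gaussian matrices [22]).** A standard Gaussian $d\times N$ matrix with $N\le d$ has operator norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$.

**Fact 3 (Hermite expansion [23]).** Let $H$ belong to the $l$-th Gaussian chaos. Then $\|H\|_{L_s}\le(s-1)^{l/2}\|H\|_{L_2}$ for $s\ge2$. If $g,g'$ are $\rho$-correlated standard Gaussian vectors, then $\mathbb EH(g)H(g')=\rho^l\|H\|_{L_2}^2$.

**Fact 4 (Poisson formula for a strip [24]).** Let $0<\nu<1$, and let $F$ be entire and bounded on $0\le\operatorname{Re}z\le1$. Then

$$F(1-\nu)=\nu\,\mathbb EF(it)+(1-\nu)\,\mathbb EF(1+it').$$

Here $t$ has the density given in Section 3.1, and $t'$ is a real random variable whose law depends only on $\nu$.

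**Fact 5 (Factorization norm [10, Proposition 1.2]).** For a square matrix $B$, let $\gamma_2(B)$ be the minimum of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over representations $B_{ij}=\langle u_i,v_j\rangle$. This is a norm. Its dual unit ball consists of the matrices $(a_iO_{ij}b_j)$ with $\|a\|_2,\|b\|_2,\|O\|_{\rm op}\le1$.

**Fact 6 (Exponential weights [25]).** For any scores $\theta^t\in[-1,1]^M$, the weights of Algorithm 1 satisfy $\sum_t\langle\theta^t,\omega-\omega^t\rangle\le\sqrt{2T\log M}$ for every probability vector $\omega$.

**Fact 7 (Information inequalities).** For distributions on a finite set, $\mathrm{KL}(P\|P')\ge\sum_\pi(\sqrt{P(\pi)}-\sqrt{P'(\pi)})^2$. If $U$ and $V$ are independent given $Z$, then $I(\Pi;U\mid Z)\le I(\Pi;U\mid V,Z)$.

## Appendix B. JL Statements

### B.1 From feature maps to sketches

*Proof of Lemma 1.* By homogeneity, consider first unit $x$ and $y$. Then $\langle\Phi(x),\Psi(y)\rangle$ is $R$ times the average of the i.i.d. variables

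$$Z_j=\langle g_j,\phi_{t_j}(x)\rangle\,\langle g_j,\psi_{t_j}(y)\rangle .$$

Given $t_j$, both factors are standard Gaussians. Hence $\mathbb EZ_j=\mathbb E_t\langle\phi_t(x),\psi_t(y)\rangle$, $\mathbb EZ_j^2\le3$ and $\|Z_j\|_{L_s}\le2s$. The bias is at most $\beta$, so both bounds follow, the second by Fact 1.

For the one-bit version, the case $y=0$ is trivial. Otherwise, $\operatorname{Dec}(\operatorname{Enc}(x),y)$ is $R\|y\|_*$ times the average of

$$Z_j'=\sqrt{\pi/2}\;\operatorname{Enc}(x)_j\,\big\langle g_j,\psi_{t_j}(y/\|y\|_*)\big\rangle .$$

For Euclidean unit vectors, $\mathbb E[\operatorname{sign}\langle g,u\rangle\,\langle g,v\rangle]=\sqrt{2/\pi}\,\langle u,v\rangle$. The random flips multiply the mean by $\|x\|$. The bias is therefore at most $\beta\|x\|\|y\|_*$, and Fact 1 applies again. ∎

### B.2 Constructing feature maps

*Proof of Lemma 2.* Take finite $\eta/8$-nets $\{x_i\}$ and $\{y_j\}$ of the two unit spheres, repeating points so that they have equal size. Put $A_{ij}=\langle x_i,y_j\rangle$ and

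$$\kappa=\min_B\Big\{\max_{i,j}|A_{ij}-B_{ij}|+\eta\,\gamma_2(B)\Big\}.$$

The dual of an infimal convolution of two norms is the maximum of their duals. By Fact 5, there is therefore a matrix $\mu$ with

$$\sum_{i,j}\mu_{ij}A_{ij}=\kappa,\qquad \sum_{i,j}|\mu_{ij}|\le1,\qquad \mu_{ij}=\eta\,a_iO_{ij}b_j,$$

where $\|a\|_2,\|b\|_2,\|O\|_{\rm op}\le1$. With the convention $0/0=0$, set

$$P_i=a_i^2+\sum_j|\mu_{ij}|,\qquad P_j'=b_j^2+\sum_i|\mu_{ij}|,\qquad Q_{ij}=\frac{\mu_{ij}}{\sqrt{P_iP_j'}} .$$

The matrix $Q$ is $\eta O$ multiplied on both sides by diagonal contractions, so $\|Q\|_{\rm op}\le\eta$. Cauchy–Schwarz with weights $|\mu_{ij}|$ gives $\|(|Q_{ij}|)\|_{\rm op}\le1$. Since $\sum_iP_i\le2$ and $\sum_jP_j'\le2$,

$$\kappa=\sum_{i,j}Q_{ij}\Big\langle\sqrt{P_i}\,x_i,\sqrt{P_j'}\,y_j\Big\rangle\le2\Delta_X(\eta).$$

Let $B$ be a minimizer and $R=\gamma_2(B)$. After adding two orthogonal coordinates, we can write $B_{ij}=R\langle u_i,v_j\rangle$ with Euclidean unit vectors $u_i,v_j$. Map $x$ and $y$ to the vectors $u_i$ and $v_j$ of their nearest net points. This adds at most $\eta/4\le\Delta_X(\eta)/4$ to the error. ∎

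*Proof of Lemma 3.* Since $|1/p_w-1/2|\le(1-\nu)/2$, the numbers $a_w=\operatorname{Re}\alpha_w(z)$ lie in $[0,1]$ whenever $0\le\operatorname{Re}z\le1$. Consider the entire function

$$H(z)=\sum_w\operatorname{tr}\big(x_w(z)^\top y_w(z)\big).$$

A nonzero layer $x_w(z)$ has Schatten-$(1/a_w)$ norm $\lambda_w^{p_0a_0}$. A nonzero layer $y_w(z)$ has Schatten-$(1/(1-a_w))$ norm $\tilde\lambda_w^{p_0'(1-a_0)}$. Hölder's inequality, first within layers and then across them, gives on the strip

$$|H(z)|\le\Big(\sum_w\lambda_w^{p_0}\Big)^{a_0}\Big(\sum_w\tilde\lambda_w^{p_0'}\Big)^{1-a_0}=1 .$$

At $z=1-\nu$ we have $\alpha_w=1/p_w$ for all $w$, so $H(1-\nu)=\langle x,y\rangle$. At $z=it$ we have $a_w=1/2$ for all $w$. Hence $\phi_t(x)$ and $\psi_t(y)$ are Euclidean unit vectors, and their inner product is $\operatorname{Re}[\eta^{it}H(it)]$.

Apply Fact 4 to $F(z)=\eta^{z-1+\nu}H(z)$. On the line $\operatorname{Re}z=1$ we have $|F|\le\eta^\nu$. Therefore

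$$\big|\langle x,y\rangle-\nu\eta^{\nu-1}\,\mathbb E[\eta^{it}H(it)]\big|\le(1-\nu)\eta^\nu .$$

Taking real parts completes the proof. ∎

*Proof of Theorem 1(i) and of the upper bounds in Theorem 2.* Take $s=\log(2/\delta)$ and $\eta=\sqrt{s/k}$. By Lemma 1 and Markov's inequality, the error exceeds $C(\beta+\eta R)$ with probability at most $e^{-s}\le\delta$. Now use Lemma 3 or Lemma 2.

For the mean-square bound, apply Lemma 2 to $X_W$ with $\eta=k^{-1/2}$. This gives

$$(\beta^2+3R^2/k)^{1/2}\le\sqrt3\,(\beta+\eta R)\le\tfrac{9\sqrt3}{4}\Delta_X(\eta)\le4\Delta_X(\eta).\qquad∎$$

### B.3 Lower bounds on the dimension

The first proof combines the usual comparison of rank and trace norm [26] with a dilution across layers. The dilution makes the comparison tight.

*Proof of the lower bound in Theorem 2.* Let $\eta=k^{-1/2}$, and let $Q,(x_i),(y_j)$ be admissible in Definition 3. Let $x_{wi}\in X_W$ contain $x_i/\sqrt W$ in layer $w$ and zero elsewhere. Define $y_{wj}$ in the same way, and put $\tilde Q=I_W\otimes Q$.

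Given a transform with mean-square distortion $\varepsilon$, let

$$A=\big(\langle x_{wi},y_{w'j}\rangle\big),\qquad B=\big(\langle\Phi(x_{wi}),\Psi(y_{w'j})\rangle\big).$$

The matrix $A$ is block diagonal, with $W$ blocks of Frobenius norm at most $1/W$. Thus $\|A\|_F\le W^{-1/2}$. The distortion bound gives $\mathbb E\|B-A\|_F\le\varepsilon$ and

$$\mathbb E|\langle\tilde Q,A-B\rangle|\le\varepsilon\sum_{i,j}|Q_{ij}|\,\|x_i\|\,\|y_j\|_*\le\varepsilon .$$

Since $B$ has rank at most $k$, we also have $|\langle\tilde Q,B\rangle|\le\eta\sqrt k\,\|B\|_F=\|B\|_F$. Consequently,

$$\sum_{i,j}Q_{ij}\langle x_i,y_j\rangle=\langle\tilde Q,A\rangle\le2\varepsilon+W^{-1/2}.$$

Take the supremum and use $W^{-1/2}\le\eta/2\le\Delta_X(\eta)/2$. ∎

The next proof adapts the encoding argument of [12] and the large-alphabet instance of [13]. It must allow for arbitrarily large errors on the failure event.

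*Proof of Theorem 1(ii).* Diagonal matrices reduce $S_p^d$ to $\ell_p^d$. Exchanging $\Phi$ and $\Psi$ if necessary, assume that $p=r$.

Let $A=\lfloor1/(8\delta)\rfloor$. Then $A\ge25$ and $\log A\ge\frac12\log(2/\delta)$. Let $s$ be the least multiple of 4 with $A^{s/4}>9^k$. It satisfies $s\le22k/\log(2/\delta)$ and $sA\le k/\delta\le n$.

Index $sA$ coordinates by $[s]\times[A]$. For $\alpha\in[A]^s$, consider the unit vector $x_\alpha=s^{-1/r}\sum_je_{j,\alpha_j}$. Suppose that the distortion is at most $s^{-1/r}/3$, and let

$$v_\alpha=\big(s^{1/r}\langle\Phi(x_\alpha),\Psi(e_{j,a})\rangle\big)_{j,a}.$$

Call a coordinate *bad* for $\alpha$ if $v_\alpha$ differs there from the 0–1 vector $s^{1/r}x_\alpha$ by more than $1/3$. The expected number of bad coordinates is at most $\delta sA\le s/8$. We can therefore fix $\Phi,\Psi$ so that at least $A^s/2$ indices $\alpha$ have at most $s/4$ bad coordinates.

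Fix a set $Z$ of $s/4$ coordinates. There are at most $(4eA)^{s/4}$ choices. Consider the indices $\alpha$ whose bad coordinates all lie in $Z$. The restrictions of their vectors $v_\alpha$ to the complement of $Z$ have three properties:

- They lie in one subspace of dimension at most $k$.
- They have sup norm at most $4/3$.
- They are at sup distance at least $1/3$ whenever the 0–1 patterns differ outside $Z$.

By volume comparison, at most $9^k$ patterns occur outside $Z$. Each has at most $2^{s/4}$ extensions to $Z$. Since $8e\le A$,

$$\tfrac12A^s\le(8eA)^{s/4}\,9^k\le A^{s/2}\,9^k .$$

This contradicts $A^{s/4}>9^k\ge2$. The distortion therefore exceeds $s^{-1/r}/3\ge\varepsilon_*/15$. ∎

### B.4 Linear transforms

*Proof of Proposition 1.* We use the standard device of hiding a spike in Gaussian noise. Take nonzero $x_1,\dots,x_N$ with $\sum_i\|x_i\|^2=1$, and write $\mathbb E\|\sum_ig_ix_i\|^2=\kappa^{-2}$. It suffices to show that $\kappa\le36\sqrt k$.

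Define a linear map by $Ue_i=x_i$, and choose dual unit vectors $y_i$ with $\langle x_i,y_i\rangle=\|x_i\|$. Independently draw an index $i$ with probability $\|x_i\|^2$, a uniform sign $\tau$ and a standard Gaussian $g\in\mathbb R^N$. With $\lambda=\kappa/12$, put

$$x=U\big(\lambda g+\tau e_i/\|x_i\|\big).$$

By Markov's inequality, $\|\lambda Ug\|\le1/4$ with probability at least $8/9$. On this event, $\tau\langle x,y_i\rangle\ge3/4$ and $\|x\|\le5/4$. Hence the sign of $\langle\Phi(x),\Psi(y_i)\rangle$ equals $\tau$ with probability at least $\frac89(1-\delta)\ge\frac23$.

Now fix $\Phi,\Psi$, and let $P$ be the orthogonal projection onto the row space of $\Phi U$. Its rank is at most $k$. Given $i$, the laws of $\Phi(x)$ for the two values of $\tau$ are at total variation distance at most $\|Pe_i\|_2/(\lambda\|x_i\|)$. By Cauchy–Schwarz, the average of this quantity over $i$ is at most $\sqrt k/\lambda$. Therefore $\frac23\le\frac12+\frac{\sqrt k}{2\lambda}$, which gives $\kappa\le36\sqrt k$. The claim for $\Psi$ is symmetric. ∎

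## Appendix C. Interactive Communication

We prove Theorem 1(iii). Lemma 4 limits protocols that are insensitive to every single input coordinate. Lemma 5 shows that our matrix distribution forces this insensitivity on every protocol.

### C.1 Insensitive protocols

A pair $(U,V)$ has *maximal correlation* at most $\rho$ if $\|\mathbb E[F(V)\mid U]\|_{L_2}\le\rho\|F(V)\|_{L_2}$ for all centered $F$. By taking adjoints, this condition is symmetric in $U$ and $V$.

**Lemma 4.** *Let $(U_j,V_j)$, $j\le m$, be independent pairs with maximal correlation at most $\rho$, where $\rho^2\le1/2$. Let $A_\pi,B_\pi$, $\pi\in\{0,1\}^b$, be functions with values in a compact subset of $(0,1]$, such that $\sum_\pi A_\pi(u)B_\pi(v)=1$ for all $u,v$. Suppose that each of these functions $F$, viewed as a function of one coordinate with the others fixed, satisfies*

$$\|F-\mathbb EF\|_{L_3}\le\tau\,\mathbb EF .\tag{5}$$

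*Define $P(\pi)=\mathbb E[A_\pi(U)B_\pi(V)]$ and $P_0(\pi)=\mathbb EA_\pi(U)\,\mathbb EB_\pi(V)$. Then*

$$\mathrm{KL}(P\|P_0)\le48\rho^2b+50m\tau^3 .$$

Steps 1 and 3 below follow the method of Hadar, Liu, Polyanskiy and Shayevitz [15] for binary and Gaussian sources. Step 2 handles an arbitrary source under condition (5).

*Proof.* Let $\Pi$ have conditional law $A_\pi(U)B_\pi(V)$. With $H$ denoting entropy, put

$$J=I(\Pi;U)-I(\Pi;U\mid V)=H(\Pi)-H(\Pi\mid U)-H(\Pi\mid V)+H(\Pi\mid U,V).$$

**Step 1: $\mathrm{KL}(P\|P_0)\le J$.** Write $a_\pi=\mathbb EA_\pi$, $b_\pi=\mathbb EB_\pi$, $\bar A_\pi=\mathbb E[A_\pi\mid V]$ and $\bar B_\pi=\mathbb E[B_\pi\mid U]$. The law of $\Pi$ is $A_\pi\bar B_\pi$ given $U$, and $\bar A_\pi B_\pi$ given $V$. Hence

$$J=\mathbb E\log\frac{\bar A_\Pi\bar B_\Pi}{P(\Pi)},\tag{6}$$

and so

$$\mathrm{KL}(P\|P_0)-J=\mathbb E\log\frac{P(\Pi)}{a_\Pi\bar B_\Pi}+\mathbb E\log\frac{P(\Pi)}{b_\Pi\bar A_\Pi}.$$

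Both ratios have expectation one. By Jensen's inequality, both terms are nonpositive.

**Step 2: one pair.** We claim that, for $m=1$,

$$J\le24\rho^2\big(I(\Pi;U\mid V)+I(\Pi;V\mid U)\big)+50\tau^3 .\tag{7}$$

Write $A_\pi=a_\pi(1+u_\pi)$ and $B_\pi=b_\pi(1+v_\pi)$. The variables $u_\pi,v_\pi$ are centered and have $L_3$ norm at most $\tau$. The same holds for $\bar u_\pi=\mathbb E[u_\pi\mid V]$ and $\bar v_\pi=\mathbb E[v_\pi\mid U]$.

Let $c_\pi=\mathbb E[u_\pi v_\pi]$. Then $P(\pi)=P_0(\pi)(1+c_\pi)$. Both $P$ and $P_0$ sum to one, so

$$\sum_\pi P_0(\pi)\,c_\pi=0 .\tag{8}$$

We have $\mathbb E\log(1+c_\Pi)=\mathrm{KL}(P\|P_0)\ge0$. Together with (6) and $\log(1+t)\le t$, this gives $J\le\mathbb E\bar u_\Pi+\mathbb E\bar v_\Pi$. Next,

$$\begin{aligned}\mathbb E\bar v_\Pi&=\sum_\pi P_0(\pi)\,\mathbb E\big[(1+u_\pi)(1+\bar v_\pi)\bar v_\pi\big]\\&=\sum_\pi P_0(\pi)\big(c_\pi+\mathbb E\bar v_\pi^2+\mathbb E[u_\pi\bar v_\pi^2]\big)\ \le\ \rho^2\sum_\pi P_0(\pi)\,\mathbb Ev_\pi^2+\tau^3,\end{aligned}\tag{9}$$

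by (8), the maximal correlation bound and Hölder's inequality.

It remains to compare the last sum with information. By Fact 7,

$$I(\Pi;V\mid U)\ge\sum_\pi P_0(\pi)\,\mathbb E\Big[(1+u_\pi)\big(\sqrt{1+v_\pi}-\sqrt{1+\bar v_\pi}\big)^2\Big].$$

Let $D_\pi=\max\{|u_\pi|,|v_\pi|,|\bar v_\pi|\}$, so that $\mathbb ED_\pi^3\le3\tau^3$. When $D_\pi\le1/2$, the integrand is at least $(v_\pi-\bar v_\pi)^2/12$. When $D_\pi>1/2$, it is nonnegative and $(v_\pi-\bar v_\pi)^2\le8D_\pi^3$. Also, $\mathbb E(v_\pi-\bar v_\pi)^2\ge(1-\rho^2)\mathbb Ev_\pi^2\ge\frac12\mathbb Ev_\pi^2$. Therefore

$$\sum_\pi P_0(\pi)\,\mathbb Ev_\pi^2\le24\,I(\Pi;V\mid U)+48\tau^3 .$$

Substitute this into (9), and add the symmetric bound for $\mathbb E\bar u_\Pi$. This proves (7).

**Step 3: many pairs.** Let

$$J_{ij}=I(\Pi;U_i\mid U_{<i},V_{>j})-I(\Pi;U_i\mid U_{<i},V_{\ge j}).$$

Telescoping in $j$ and the chain rule in $i$ give $J=\sum_{i,j}J_{ij}$. For $i\ne j$, the variables $U_i$ and $V_j$ are independent given $(U_{<i},V_{>j})$. Thus $J_{ij}\le0$ by Fact 7.

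For $i=j$, condition on $Z_j=(U_{<j},V_{>j})$. The pair $(U_j,V_j)$ keeps its law, and the three variables $(U_j,V_j)$, $U_{>j}$ and $V_{<j}$ are conditionally independent. The conditional law of $\Pi$ given $(U_j,V_j)$ is therefore again a product, with factors $\mathbb E[A_\pi\mid Z_j,U_j]$ and $\mathbb E[B_\pi\mid Z_j,V_j]$. These factors are mixtures of functions satisfying (5), so they satisfy (5) by Minkowski's inequality. Applying (7) and averaging over $Z_j$ gives

$$J_{jj}\le24\rho^2\big(I(\Pi;U_j\mid U_{<j},V_{\ge j})+I(\Pi;V_j\mid U_{\le j},V_{>j})\big)+50\tau^3 .$$

By Fact 7, the two information terms are at most $I(\Pi;U_j\mid U_{<j},V)$ and $I(\Pi;V_j\mid U,V_{>j})$. Their sums over $j$ are $I(\Pi;U\mid V)\le b$ and $I(\Pi;V\mid U)\le b$. Step 1 completes the proof. ∎

### C.2 Rotational invariance hides each summand

**Lemma 5.** *Let $\Lambda\ge2$ be an integer. Let $\Gamma$ be a standard Gaussian matrix with $N\ge32\Lambda^3$ columns, and let $g$ be its first column. Suppose that $F$ takes values in $[e^{-\Lambda},1]$ and satisfies $F(\Gamma O)=F(\Gamma)$ for all orthogonal $O$. Then*

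$$\big\|\mathbb E[F\mid g]-\mathbb EF\big\|_{L_3}\le\frac{C\Lambda}{\sqrt N}\,\mathbb EF .$$

*Proof.* Write $\mu=\mathbb EF$ and $h=\mathbb E[F\mid g]$. Let $F_l$ and $h_l$ be the components of $F$ and $h$ in the $l$-th chaos. For $\vartheta$ uniform on the unit sphere of $\mathbb R^N$, define

$$\tilde h_l(\Gamma)=\mathbb E_\vartheta\,h_l(\Gamma\vartheta).$$

This function lies in the $l$-th chaos of $\Gamma$. The invariance of $F$ gives

$$\|h_l\|_{L_2}^2=\mathbb E[F\,h_l(g)]=\mathbb E[F\tilde h_l]=\mathbb E[F_l\tilde h_l].$$

For fixed unit vectors $\vartheta,\vartheta'$, the Gaussian vectors $\Gamma\vartheta$ and $\Gamma\vartheta'$ are $\langle\vartheta,\vartheta'\rangle$-correlated. By Fact 3, $\|\tilde h_l\|_{L_2}^2=\kappa_l\|h_l\|_{L_2}^2$, where $\kappa_l=\mathbb E\vartheta_1^l$. Cauchy–Schwarz now yields

$$\|h_l\|_{L_2}^2\le\kappa_l\,\|F_l\|_{L_2}^2 .\tag{10}$$

The odd moments $\kappa_l$ vanish. The even moments decrease and satisfy $\kappa_{2i}\le(2i/N)^i$.

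Since $F\le1$ and $\mu\ge e^{-\Lambda}$, Hölder's inequality and Fact 3 give

$$\|F_l\|_{L_2}^2=\mathbb E[FF_l]\le\mu^{1-1/\Lambda}\|F_l\|_{L_\Lambda}\le e\mu\,\Lambda^{l/2}\|F_l\|_{L_2}.$$

Combining this with (10) and Fact 3 for $s=3$, we obtain

$$\|h_{2i}\|_{L_3}\le e\mu\,\big(2\Lambda\sqrt{2i/N}\big)^i .$$

For $i\le\Lambda$, the base of this power is at most $1/2$. Hence $h_{\rm low}=\sum_{i=1}^\Lambda h_{2i}$ satisfies

$$\|h_{\rm low}\|_{L_3}\le e\mu\sum_{i\ge1}2\Lambda\sqrt{2i/N}\;2^{1-i}\le\frac{C\mu\Lambda}{\sqrt N}.$$

For the remainder $h_{\rm high}=h-\mu-h_{\rm low}$, inequality (10) and $\|F\|_{L_2}\le1$ give

$$\|h_{\rm high}\|_{L_2}^2\le\Big(\frac{2\Lambda}N\Big)^\Lambda\le\mu^3\Big(\frac{2e^3\Lambda}N\Big)^\Lambda\le C\mu^3\Big(\frac\Lambda N\Big)^{3/2}.$$

The last step uses $2e^3\Lambda\le N$ and $\Lambda\ge2$.

Finally, $|h-\mu|$ is at most $1$ and at most $2\max\{|h_{\rm low}|,|h_{\rm high}|\}$. Thus $|h-\mu|^3\le8|h_{\rm low}|^3+4h_{\rm high}^2$. Taking expectations proves the lemma. ∎

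### C.3 Proof of Theorem 1(iii)

Exchanging the parties if necessary, assume that $p\le2$, so that $p'=r$. For a sufficiently large universal constant $C_1$, set

$$b=k+1,\quad K=\Big\lceil\frac{200\,b}{\log(2/\delta)}\Big\rceil,\quad \Lambda=\Big\lceil b\log\frac b\delta\Big\rceil,\quad m=\Big\lceil\frac{C_1\Lambda^6K^3}{\delta}\Big\rceil,\quad d=2Km .$$

Then $d\le C(k/\delta)^{11}$, and larger matrices are handled by padding with zeros. Also, $K\le Ck/\log(2/\delta)$. It therefore suffices to rule out a $k$-bit protocol with error $K^{-1/r}/648$.

**The hard distribution.** Call $gg'^\top$ a *summand*, where $g,g'$ are independent standard Gaussian vectors in $\mathbb R^d$. Take independent summands $z_{j,l}$ for $j\le m$ and $l\le K$, and put

$$U_j=z_{j,1},\qquad V_j=\sum_{l=1}^Kz_{j,l}.$$

The inputs are

$$x=\sum_{j=1}^mU_j+x_{\rm priv},\qquad y=\sum_{j=1}^mV_j+y_{\rm priv},$$

where $x_{\rm priv}$ and $y_{\rm priv}$ are sums of $m$ and $Km$ further independent summands. We compare this *correlated* law with the *independent* law having the same marginals.

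Each pair $(U_j,V_j)$ has maximal correlation at most $K^{-1/2}$, as in [27]. Indeed, for centered $F$, the $K$ variables $\mathbb E[F(V_j)\mid z_{j,l}]$ are projections of $F(V_j)$ onto mutually orthogonal subspaces. By symmetry they have equal norms.

**An accurate protocol separates the two laws.** The matrix $x$ is a product of two Gaussian factors with inner dimension $2m$. The matrix $y$ is such a product with inner dimension $2Km=d$. By Fact 2, except with probability $4e^{-d/2}$,

$$\|x\|_{S_p}\le9d\,(2m)^{1/p},\qquad \|y\|_{S_r}\le9d\,(2Km)^{1/r}.\tag{11}$$

The product of these two bounds is $162\,md^2K^{1/r}$.

The mean of $\langle x,y\rangle$ is $md^2$ under the correlated law and zero under the independent law. To bound its variance, expand it over pairs of summands:

- Each of the at most $m$ shared summands contributes $\|g\|_2^2\|g'\|_2^2$, which has variance at most $8d^3$.
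- Each of the at most $2md$ other terms is centered and has second moment $d^2$.
- Terms belonging to different unordered pairs are uncorrelated, by independence and sign symmetry. Each unordered pair occurs at most twice.

The variance is therefore at most $12md^3$ under both laws. By Chebyshev's inequality, $\langle x,y\rangle$ is at distance less than $md^2/4$ from its mean, except with probability $192/(md)$. For large $C_1$, we have $4e^{-d/2}+192/(md)\le\delta$.

Let each party divide its input by the corresponding bound in (11), using zero if that bound fails. They run the protocol and rescale its output. When everything succeeds, they obtain $\langle x,y\rangle$ to within $md^2/4$. One more bit announces whether this estimate exceeds $md^2/2$. This is a $b$-bit test that errs with probability at most $2\delta$ under each law.

Pad the test to exactly $b$ bits, and flip each bit independently with probability $\delta/b$ before it is sent. The error becomes at most $3\delta$. The divergence between the laws of the final bit in the correlated and independent cases is then at least

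$$(1-6\delta)\log\frac{1-3\delta}{3\delta}\ \ge\ \frac12\log\frac2\delta .\tag{12}$$

**No short protocol separates them.** Fix all coins of the original protocol. The probability of a transcript $\pi$ is a function of $x$ times a function of $y$. Because of the flips, both factors lie in $[(\delta/b)^b,1]\subseteq[e^{-\Lambda},1]$. Averaging them over $x_{\rm priv}$ and $y_{\rm priv}$ gives functions $A_\pi(U)$ and $B_\pi(V)$ as in Lemma 4. The transcript has law $P$ in the correlated case and $P_0$ in the independent case.

We verify (5). Represent a summand $gg'^\top$ by the column $(g,g')\in\mathbb R^{2d}$. A sum of summands equals $\Gamma_1\Gamma_2^\top$, where $\Gamma_1$ and $\Gamma_2$ are the upper and lower halves of the matrix $\Gamma$ of these columns. This sum is unchanged when $\Gamma$ is replaced by $\Gamma O$ with $O$ orthogonal.

For $A_\pi$, fix all coordinates except $U_j$. Apply Lemma 5 to the column of $U_j$ together with the $m$ private columns. This gives (5) with constant $C\Lambda/\sqrt m$.

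For $B_\pi$, fix all coordinates except $V_j$, and reveal its $K$ columns one at a time. At each step, apply Lemma 5 to the unrevealed columns of $V_j$ together with the $Km$ private columns. Each step multiplies the conditional mean of $B_\pi$ by a factor $1+\zeta$, where $\zeta$ has conditional $L_3$ norm at most $\tau_0=C\Lambda/\sqrt{Km}$. For large $C_1$ we have $K\tau_0\le1$, so induction and the triangle inequality give

$$\Big\|\frac{B_\pi}{\mathbb EB_\pi}-1\Big\|_{L_3}\le(1+\tau_0)^K-1\le2K\tau_0 .$$

Thus (5) holds for both parties with $\tau=C\Lambda\sqrt{K/m}$. For large $C_1$, this gives $50m\tau^3\le1$. Lemma 4 with $\rho^2=1/K$ yields

$$\mathrm{KL}(P\|P_0)\le\frac{48b}K+1\le0.24\log\frac2\delta+1<\frac12\log\frac2\delta .$$

The bound holds for every value of the coins. By data processing and joint convexity of the divergence, it also holds for the laws of the final bit. This contradicts (12). ∎

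## Appendix D. Byzantine-robust Analysis

*Proof of Theorem 3.* For an honest worker, let

$$e_i=\mathbb E_a\,|h_i(a)-\langle x_i,a\rangle|,$$

where $a$ is drawn from the honest mixture. Clipping cannot increase the error, since $|\langle x_i,a\rangle|\le1$. Lemma 1 and Minkowski's inequality give $\|e_i\|_{L_s}\le C(\beta+\eta R)$. By Markov's inequality and a union bound, with probability at least $1-Me^{-s}=1-\delta/2$,

$$\max_{i\in\mathcal G}e_i\le C(\beta+\eta R).$$

Now condition on the sketch and all messages. Let $h^*$ minimize $f$ over $\operatorname{conv}\{h_1,\dots,h_M\}$. Since the loss is 1-Lipschitz,

$$f(h^*)\le\min_{x\in\operatorname{conv}\{x_i:\,i\in\mathcal G\}}f(x)+\max_{i\in\mathcal G}e_i .$$

Put $D_t=\ell(h^t(a_t),\xi_t)-\ell(h^*(a_t),\xi_t)$. Convexity and Fact 6 give $\sum_tD_t\le\sqrt{2T\log M}$. Moreover, $|D_t|\le2$. By Assumption 1, the mean of $D_t$ given the earlier samples is $f(h^t)-f(h^*)$. Jensen's and Azuma's inequalities give, with probability at least $1-\delta/2$,

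$$f(\hat h)-f(h^*)\le\frac{\sqrt{2T\log M}+4\sqrt{2T\log(2/\delta)}}{T}\le8\sqrt{\frac sT}.$$

It remains to bound $\beta+\eta R$ by Lemma 2 or Lemma 3. The only property of the Byzantine predictors that we used is that they take values in $[-1,1]$. ∎

*Proof of Proposition 2.* Let $N=4(k+T)$, and draw $\sigma$ uniformly from $\{\pm1\}^N$. Every honest distribution has $a=e_j$ and $\xi=N^{-1/p}\sigma_j$, with $j$ uniform on $[N]$. The loss is $\ell(u,\xi)=|u-\xi|$. The unit vector $N^{-1/p}\sigma$ has zero risk, and we reveal it to the honest workers. The Byzantine workers send fixed strings.

Fix all coins and the indices $j$ of the trusted samples. The server's output is then determined by $k$ received bits and $T$ observed signs. It therefore belongs to a family of at most $2^{k+T}$ predictors that does not depend on $\sigma$.

For a predictor $h$ in this family, let $u_j^h$ be $N^{1/p}h(e_j)$ clipped to $[-1,1]$. Then

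$$f(h)\ge N^{-1/p}\big(1-\langle u^h,\sigma\rangle/N\big).$$

The maximal inequality for subgaussian variables gives

$$\mathbb E\max_h\langle u^h,\sigma\rangle\le\sqrt{2N(k+T)\log2}\le0.6N .$$

The expected risk is thus at least $0.4\,N^{-1/p}\ge\frac15(k+T)^{-1/p}$. Some fixed $\sigma$ attains at least this average. ∎
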